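\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb,euscript}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\D}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sP}{\EuScript{P}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ES}{\operatorname{ES}}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
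\newtheorem{corollary}[definition]{Corollary}

\title{\bfseries Proper scoring rules from distances alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The continuous ranked probability score and the energy score use only distances between outcomes, but their formula is proper only on metric spaces of negative type. We construct a single scoring rule, determined by distances alone, that is strictly proper for distributions with finite first moment on every complete separable metric space. It is homogeneous of degree one, reduces to the distance for point forecasts, and equals the energy score whenever the support of the forecast lies in a Hilbert space and contains the observation. We then show that negative type decides whether such rules can be estimated by sampling. On the $n$-fold $\ell_p$ products ($1\le p<\infty$) of a compact metric space, consider strictly proper rules that are bounded and have entropies uniformly continuous in the distances, both uniformly in $n$. If the $p$th power of the metric is conditionally negative definite, one of them can be estimated from a number of draws independent of $n$. Otherwise, each of them needs exponentially many draws to reach a sufficiently small fixed accuracy, and this order is attained.
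\end{abstract}

\section{Introduction}

Probabilistic forecasts are issued for directions, rotations, curves, nodes of networks and other objects that have no preferred coordinates. Often the only structure on which forecaster and user agree is a distance $\rho$, which says how bad it is to predict $x$ when $y$ occurs. That suffices to score a point forecast. This paper asks whether it also suffices to score a probabilistic one.

A scoring rule charges the penalty $S(\bbP,y)$ for the forecast $\bbP$ and the observation $y$. Write $S(\bbP,\bbQ)=\int S(\bbP,y)\D\bbQ(y)$. The rule is \emph{proper} if
\begin{equation}\label{eq:propriety}
S(\bbQ,\bbQ)\le S(\bbP,\bbQ)
\end{equation}
for all $\bbP,\bbQ$, and \emph{strictly proper} if equality forces $\bbP=\bbQ$ \citep{GR2007}. There is one standard way of turning a distance into a scoring rule.

\begin{example}[CRPS and energy score]\label{ex:energy}
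Let
\begin{equation}\label{eq:energy}
\ES(\bbP,y)=\int\rho(x,y)\D\bbP(x)-\frac12\iint\rho(x,x')\D\bbP(x)\D\bbP(x').
\end{equation}
On the real line this is the continuous ranked probability score (CRPS) of \citet{MW1976}, and on Euclidean space it is the energy score. It is proper exactly when $\rho$ is of \emph{negative type}. This means that $\rho$ is conditionally negative definite: $\sum_{i,j}a_ia_j\rho(x_i,x_j)\le0$ whenever $\sum_ia_i=0$. On every separable Hilbert space it is strictly proper for distributions with finite first moment \citep{Lyons2013}.
\end{example}

\begin{example}[A small network]\label{ex:network}
Take two groups of $N$ nodes, with distance $1$ between the groups and distance $2$ within each group. If $\bbP$ and $\bbQ$ are uniform on the two groups, then $\ES(\bbP,\bbQ)-\ES(\bbQ,\bbQ)=2/N-1$. For $N\ge3$, predicting the wrong group is strictly better than telling the truth.
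\end{example}

The failure is common. For instance, no positive power of the $\ell_p$ distance is conditionally negative definite if $2<p<\infty$ and the dimension is at least three \citep{Koldobsky1992}. See \citet{Feragen2015} for geodesic distances.

\subsection{Proper scoring rules on metric spaces}

\citet{WZ2025} list the properties behind the success of the CRPS. It needs only a first moment, does not depend on the unit of measurement, reduces to the absolute error for point forecasts, and can be estimated from draws. They prove that the energy scores, with exponents in $(0,2)$, are essentially the only strictly proper kernel scores on $\bbR^d$ that are homogeneous and invariant under rigid motions. For other outcome spaces they point to embeddings into Hilbert space.

Such embeddings yield strictly proper rules in great generality \citep{ZGD2024}, and kernel scores for graphs have been developed by \citet{Hilfiker2026}. In general, however, the embedding is an additional choice, and the resulting score is not determined by the distances among the forecast values and the observation. Ball divergence \citep{Pan2018} and distance profiles \citep{Dubey2024} avoid such choices, but they are designed for comparing samples and are not constructed as proper scoring rules.

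Our first main result, Theorem \ref{thm:main}, shows that no embedding is needed. One rule, determined by distances alone, is strictly proper under a first moment condition on all complete separable metric spaces. It is homogeneous and reduces to $\rho$ for point forecasts. On Hilbert spaces it equals the energy score at every observation in the support of the forecast, and this restriction to the support cannot be removed.

\subsection{Proper scoring rules from samples}

The remaining property is estimation from draws. Kernel scores have unbiased estimates based on two draws. Scores based on more draws, such as the fair ensemble scores of \citet{Ferro2014}, form a larger class. The classical obstructions of \citet{Schoenberg1938} and \citet{BDK1966} concern functions of a single distance, so they leave room for a formula in the distances among many draws.

Our second main result, Theorem \ref{thm:dichotomy}, excludes this on high-dimensional product spaces, under a uniform boundedness and continuity condition on the rule. Either the componentwise loss is conditionally negative definite, and a kernel score works, or every strictly proper distance-based rule needs a number of draws exponential in the dimension.

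\subsection{Structure of the paper}

Section \ref{sec:distance} defines distance-based scoring rules and gives two tools for constructing them. Section \ref{sec:families} introduces an explicit strictly proper rule and uses it to extend the energy score. Section \ref{sec:sampling} treats estimation from draws. Applications follow in Section \ref{sec:applications} and limitations in Section \ref{sec:limitations}. The proofs are collected in the appendix.

\section{Distance-Based Scoring Rules}\label{sec:distance}

All outcome spaces $(\cY,\rho)$ are complete separable metric spaces. Let $\sP_1(\cY)$ be the set of Borel probability measures with finite first moment, equipped with the Wasserstein distance
\[
W(\bbP,\bbQ)=\sup\Big\{\int f\D(\bbP-\bbQ): f\text{ is $1$-Lipschitz}\Big\}.
\]
Finitely supported measures are dense in $\sP_1(\cY)$ \citep[Chapter 6]{Villani2009}.

\subsection{Definition}

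\begin{definition}[Distance-Based Scoring Rules]
A family of scoring rules $S:\sP_1(\cY)\times\cY\to\bbR$, one for each outcome space, is \emph{distance-based} if
\[
S(\bbP,y)=S(f_\#\bbP,f(y))
\]
for every distance-preserving map $f$ from $\supp\bbP\cup\{y\}$ into an outcome space. It is \emph{homogeneous} if multiplying the metric by $c>0$ multiplies $S$ by $c$. We use the same terms for functions of $\bbP$ alone.
\end{definition}

A distance-based rule respects every isometry of $\cY$. It also ignores the points of $\cY$ that were neither predicted nor observed.

The \emph{entropy} of $S$ is $H(\bbP)=S(\bbP,\bbP)$ and its \emph{divergence} is $d(\bbP,\bbQ)=S(\bbP,\bbQ)-H(\bbQ)$. Given $\bbP$ and $\bbQ$, we always write $\bbM=(\bbP+\bbQ)/2$. If $S$ is proper, then $H$ is concave, and $H(\bbM)\le S(\bbP,\bbM)$ gives
\begin{equation}\label{eq:gap}
d(\bbP,\bbQ)\ge J_H(\bbP,\bbQ):=2H(\bbM)-H(\bbP)-H(\bbQ).
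\end{equation}

\subsection{Construction}

Proper scoring rules are supergradients of concave entropies \citep{GR2007}. Supergradients need not be unique, but they can be selected using distances only.

\begin{lemma}\label{lem:score}
Let $H$ be a distance-based function that, on every $\sP_1(\cY)$, is concave, is $L$-Lipschitz for $W$ and vanishes at point masses. Then $H$ is the entropy of a nonnegative, distance-based proper scoring rule that is $L$-Lipschitz in the observation. The rule is homogeneous if $H$ is.
\end{lemma}

To obtain entropies, we let the forecaster choose a penalty function from a prescribed set, as in the decision-theoretic construction of \citet{GD2004}. The set is described on finite lists of points, in which repetitions are allowed.

\begin{definition}[Constraints]
A \emph{constraint} $\cC$ is a collection of pairs $(R,u)$, where $R$ is the distance matrix of a list of $N\ge1$ points and $u\in[0,\infty)^N$, with the following properties.
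\begin{enumerate}
\item[(C1)] It contains the pair $(0,0)$ with $N=1$, and it is closed under limits for each $N$.
\item[(C2)] It is closed under deleting, repeating and permuting entries of the list.
\item[(C3)] If $(R,u)\in\cC$, $a\in[0,\infty)^N$ and $R'$ is a distance matrix with $|R'_{ij}-R_{ij}|\le a_i+a_j$ for all $i,j$, then $(R',u+a)\in\cC$.
\end{enumerate}
A function on a metric space \emph{satisfies} $\cC$ if its values on every finite list do. We set
\begin{equation}\label{eq:HC}
H_\cC(\bbP)=\inf\Big\{\int u\D\bbP: u\text{ is $1$-Lipschitz on $\cY$ and satisfies }\cC\Big\}.
\end{equation}
\end{definition}

Property (C3) makes constraints compatible with the extension formula of \citet{McShane1934}. This is what removes the dependence on the ambient space.

\begin{lemma}\label{lem:constraint}
Let $\cC$ be a constraint.
\begin{enumerate}
\item If $u$ satisfies $\cC$ on a nonempty set $\cZ\subseteq\cY$, then $\bar u(y)=\inf_{x\in\cZ}\{u(x)+\rho(x,y)\}$ is $1$-Lipschitz and satisfies $\cC$ on $\cY$. On $\cZ$ we have $\bar u\le u$, with equality if $u$ is $1$-Lipschitz.
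\item The infimum in Equation \ref{eq:HC} is attained. The function $H_\cC$ is distance-based, concave and $1$-Lipschitz for $W$, and $0\le H_\cC(\bbP)\le\int\rho(x,\cdot)\D\bbP$ for every $x\in\cY$.
\item If the list $(x_i)$ has distance matrix $R$, then $H_\cC(\sum_ip_i\delta_{x_i})=\min\{\sum_ip_iu_i:(R,u)\in\cC\}$. This value changes by at most $\eta/2$ if every entry of $R$ changes by at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{example}\label{ex:constraints}
Each of the following conditions defines a constraint. We denote the resulting entropies by $I_s$ (for $s\ge0$), $E$ and $F$:
\begin{align*}
I_s:&\quad u_i+u_j\ge R_{ij}-s\quad\text{for all }i,j;\\
E:&\quad \textstyle\sum_iq_iu_i\ge\frac12\sum_{i,j}q_iq_jR_{ij}\quad\text{for all probability vectors }q;\\
F:&\quad \text{there are }z_1,\dots,z_N\in\bbR^N\text{ with }\big|R_{ij}-\|z_i-z_j\|\big|\le u_i+u_j\quad\text{for all }i,j.
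\end{align*}
The first imitates the distance to a prediction interval of width $s$. The second gives a concave majorant of the entropy of Equation \ref{eq:energy}. The third measures how far the forecast is from lying in a Hilbert space.
\end{example}

\section{Families of Scoring Rules}\label{sec:families}

\subsection{Semidefinite scores}

Off spaces of negative type, the matrix $(e^{-R_{ij}/\eps})$ need not be positive semidefinite. We let the forecaster replace it by a nonnegative positive semidefinite matrix that lies below it entrywise. Write $A\preceq B$ if $B-A$ is positive semidefinite.

\begin{definition}[Semidefinite Scores]\label{def:sdp}
Let $\eps>0$. A pair $(R,u)$ belongs to $\cC_\eps$ if, with $b_i=e^{-u_i/\eps}$, there is a symmetric matrix $k$ such that
\begin{equation}\label{eq:sdp}
bb^\top\preceq k\qquad\text{and}\qquad 0\le k_{ij}\le e^{-R_{ij}/\eps}\quad\text{for all }i,j.
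\end{equation}
Write $H_\eps=H_{\cC_\eps}$, and let $u_\bbP$ be a minimizer in Equation \ref{eq:HC}. The \emph{semidefinite score} and its mixture with length scale $\sigma>0$ are
\[
S_\eps(\bbP,y)=\inf_{x\in\supp\bbP}\{u_\bbP(x)+\rho(x,y)\},\qquad S^\sigma=\sum_{j\ge1}2^{-j}S_{2^{-j}\sigma}.
\]
\end{definition}

For an ensemble $x_1,\dots,x_N$ with positive weights $p_i$, one maximizes $\sum_ip_i\log b_i$ subject to Equation \ref{eq:sdp}. This is a convex program in $O(N^2)$ variables with one semidefinite constraint of size $N+1$. Then $S_\eps(\bbP,y)=\min_i\{\rho(x_i,y)-\eps\log b_i\}$.

\begin{theorem}\label{thm:sdp}
The collection $\cC_\eps$ is a constraint, and $u_\bbP$ is unique on $\supp\bbP$. Moreover, the following holds for every outcome space and all $\bbP,\bbQ\in\sP_1(\cY)$.
\begin{enumerate}
\item The rule $S_\eps$ is distance-based, proper with entropy $H_\eps$, and $1$-Lipschitz in the observation. It satisfies $S_\eps(\delta_x,y)=\rho(x,y)$.
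\item With $w=W(\bbP,\bbQ)$, we have $\int|S_\eps(\bbP,y)-S_\eps(\bbQ,y)|\D\bbP(y)\le2w+\sqrt{8\eps w}$.
\item The function $\eps\mapsto H_\eps(\bbP)$ is continuous and tends to $0$ as $\eps\to0$.
\item For every bounded $1$-Lipschitz function $f$,
\begin{equation}\label{eq:key}
\Big|\int f\D(\bbP-\bbQ)\Big|\le4H_\eps(\bbM)+\|f\|_\infty\sqrt{12\,J_{H_\eps}(\bbP,\bbQ)/\eps}.
\end{equation}
\end{enumerate}
Consequently, the entropy $H^\sigma$ of $S^\sigma$ satisfies $J_{H^\sigma}(\bbP,\bbQ)>0$ for $\bbP\ne\bbQ$, and $S^\sigma$ is strictly proper on every outcome space.
\end{theorem}

The central step is Equation \ref{eq:key}. At an optimum for $\bbM$, the matrix $k$ rescales to a reversible Markov kernel that moves points by at most $2H_\eps(\bbM)$ on average. If $J_{H_\eps}(\bbP,\bbQ)$ vanishes, this kernel sends $\bbP$ and $\bbQ$ to the same distribution, so they are close.

Equation \ref{eq:sdp} is modeled on the relaxation of \citet{Lovasz1979}, with the sign condition of \citet{Schrijver1979}. Optimizing an expected logarithm over such a set goes back to the theory of graph entropy \citep{CKLMS1990,Marton1993}. The closest scoring rule in the literature appears in the next example.

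\begin{example}[Negative type]
Suppose that $\rho$ is of negative type and $\bbP=\sum_ip_i\delta_{x_i}$ with $p_i>0$. Then $G=(e^{-R_{ij}/\eps})$ is positive semidefinite \citep{Schoenberg1938}. Let $\alpha$ be the positive solution of the Sinkhorn equations $\alpha_i(G\alpha)_i=p_i$, and put $b=G\alpha$. Since $\alpha^\top G\alpha=1$, the pair $(b,G)$ satisfies Equation \ref{eq:sdp}. Every other feasible pair $(b',k')$ has
\[
\sum_ip_ib_i'/b_i=\alpha^\top b'\le(\alpha^\top k'\alpha)^{1/2}\le1,
\]
so $b$ is optimal by Jensen's inequality. Thus $H_\eps$ is, up to sign and normalization, the Sinkhorn negentropy of \citet{Feydy2019}, which \citet{Mensch2019} used to define losses. Their theory assumes that $e^{-\rho/\eps}$ is positive definite. Theorem \ref{thm:sdp} does not.
\end{example}

\subsection{An extension of the energy score}

The rule $S^\sigma$ depends on a length scale. The scale can be left to the forecaster, and the rule can be adjusted to match the energy score on Hilbert spaces.

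\begin{theorem}[Extension of the Energy Score]\label{thm:main}
There is a distance-based scoring rule $S_*$ such that, on every complete separable metric space $\cY$:
\begin{enumerate}
\item $S_*$ is strictly proper on $\sP_1(\cY)$;
\item $S_*$ is homogeneous, nonnegative and $2$-Lipschitz in the observation;
\item $S_*(\delta_x,y)=\rho(x,y)$ for all $x,y\in\cY$;
\item $S_*(\bbP,y)=\ES(\bbP,y)$ whenever $\supp\bbP$ embeds isometrically into a Hilbert space and $y\in\supp\bbP$.
\end{enumerate}
\end{theorem}

In particular, $S_*$ is the CRPS for every forecast with full support on $\bbR$, and the energy score for every forecast with full support on $\bbR^d$. With the entropies of Example \ref{ex:constraints} and the convention $H^0=0$, the entropy of $S_*$ is
\begin{equation}\label{eq:Hstar}
H_*=\sum_{j\ge1}2^{-j}\min\Big\{I_0,\;E+F,\;E+\frac{G_j}{2j}\Big\},\qquad G_j=\min_{s\ge0}\Big\{\frac sj+I_s+\frac12H^s\Big\}.
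\end{equation}
The three entries of the first minimum are responsible for Properties 3, 4 and 1, in this order.

\begin{remark}\label{rem:support}
The condition $y\in\supp\bbP$ cannot be dropped, even on the line. Take $N=2$ in Example \ref{ex:network}. Either group, together with any one node, embeds isometrically into $\bbR$. A distance-based rule that always agrees with the CRPS on $\bbR$ therefore has $S(\bbP,\bbQ)=\ES(\bbP,\bbQ)=\ES(\bbQ,\bbQ)=S(\bbQ,\bbQ)$, and it is not strictly proper.
\end{remark}

\section{Estimation from Draws}\label{sec:sampling}

Let $(\cX,\rho)$ be a compact metric space and $1\le p<\infty$. We consider outcomes with $n$ components in $\cX$, and equip $\cX^n$ with the metric
\[
\rho_n(x,y)=\Big(\frac1n\sum_{l=1}^n\rho(x_l,y_l)^p\Big)^{1/p}.
\]
In this section a rule is a family of scoring rules on $\cX^n$, $n\ge1$. It needs to be defined only for finitely supported forecasts.

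\begin{definition}[Stable Rules]
A rule is \emph{stable} if it is bounded uniformly in $n$ and, for every $\eta>0$, there is $\eta'>0$ such that
\[
\max_{i,j}|\rho_n(x_i,x_j)-\rho_{n'}(x_i',x_j')|\le\eta'\quad\Longrightarrow\quad\Big|H\Big(\sum_ip_i\delta_{x_i}\Big)-H\Big(\sum_ip_i\delta_{x_i'}\Big)\Big|\le\eta
\]
for all $n,n'$, all finite lists $(x_i)$ in $\cX^n$ and $(x_i')$ in $\cX^{n'}$ of equal length, and all probability weights $(p_i)$.
\end{definition}

Kernel scores whose kernel is a fixed continuous function of the distance are stable. By Lemma \ref{lem:constraint}, so are $S^\sigma$ and $S_*$.

Let $m_n(\delta)\in\mathbb N\cup\{\infty\}$ be the least $m$ for which some function $\hat S$ satisfies
\begin{equation}\label{eq:error}
\bbE\big|\hat S(X_1,\dots,X_m,Y)-S(\bbP,Y)\big|\le\delta
\end{equation}
for every finitely supported $\bbP$ on $\cX^n$, where $X_1,\dots,X_m,Y$ are independent draws from $\bbP$. The estimator may be biased, may depend on $n$, and may use the components of the draws as well as their distances.

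\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\cX$ be compact and $1\le p<\infty$.
\begin{enumerate}
\item If $\rho^p$ is conditionally negative definite on $\cX$, the kernel score with kernel $\rho_n^{p/2}$ is stable and strictly proper. It has $m_n(\delta)\le C\delta^{-2}$ for $0<\delta\le1$, with $C$ independent of $n$.
\item If $\rho^p$ is not conditionally negative definite, then for every stable strictly proper rule there are $\delta,c>0$ such that $m_n(\delta)\ge e^{cn}$ for all large $n$.
\item In both cases, for the rule $S^\sigma$ and every $\delta>0$ there is $C$ such that $m_n(\delta)\le e^{Cn}$ for all $n$.
\end{enumerate}
\end{theorem}

The idea behind the lower bound is as follows. If $\rho^p$ is not conditionally negative definite, then $\cX^n$ contains exponentially many clusters whose members are farther from each other than from the members of other clusters. By concavity, the entropy of their union must reflect the larger distance. A small sample hardly ever visits a cluster twice, so it sees only the smaller one. An entropy that can be estimated therefore cannot grow appreciably with the distance, and this contradicts strict propriety. The collision argument is standard; see \citet{Arora2017} for a related use in generative modeling.

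\begin{corollary}\label{cor:fair}
Fix $m\ge1$ and a continuous function $g:[0,\infty)^{(m+1)\times(m+1)}\to\bbR$. Let $S(\bbP,y)$ be the expected value of $g$ at the distance matrix of $m$ independent draws from $\bbP$ and the observation $y$. If $S$ is strictly proper on $\cX^n$ for every $n$, then $\rho^p$ is conditionally negative definite on $\cX$. In particular, no rule of this form is strictly proper on all metric spaces.
\end{corollary}

\section{Applications}\label{sec:applications}

\subsection{Choice of the distance}

For $\cX=[0,1]$, the kernel $|x-y|^p$ is conditionally negative definite if $p\le2$. It is not if $p>2$, as the weights $1,-2,1$ at the points $0,\frac12,1$ show. For stable strictly proper rules based on the $\ell_p$ error, the sampling cost thus jumps from constant to exponential in the dimension as $p$ passes $2$.

The kernel $\rho^2$ is conditionally negative definite exactly when $\cX$ embeds isometrically into a Hilbert space \citep{Schoenberg1938}. This fails whenever two points have more than one midpoint, as on circles, spheres and rotation groups with their geodesic distances. On the other hand, the arc length on the circle is of negative type \citep{GR2007}. For wind directions at $n$ stations, the mean absolute angular error therefore falls under Part 1 of Theorem \ref{thm:dichotomy}, and the root mean squared angular error falls under Part 2.

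\subsection{Regression and dependence}

Let $Y$ take values in any outcome space and have a finite first moment, and let $X$ be a covariate. By Theorem \ref{thm:main}, the conditional law $\bbP_{Y|X}$ is the unique minimizer of the conditional expected value of $S_*$. Over point forecasts, the minimizers of the same loss are the conditional Fr\'echet medians. If $d_*$ denotes the divergence of $S_*$, the quantity
\[
H_*(\bbP_Y)-\bbE H_*(\bbP_{Y|X})=\bbE\,d_*(\bbP_Y,\bbP_{Y|X})
\]
vanishes exactly when $X$ and $Y$ are independent. For distance covariance, the corresponding statement requires strong negative type \citep{Lyons2013}.

\section{Limitations and Extensions}\label{sec:limitations}

Theorem \ref{thm:main} is an existence result, and we give no efficient algorithm for $S_*$. The semidefinite scores are explicit, but we prove strict propriety only for their mixtures, and these depend on a length scale. Both kinds of rule are defined off the support by a Lipschitz extension. We do not claim that they are continuous in the forecast there. Since an observation rarely coincides with an ensemble member, $S_*$ will usually differ from the energy score for ensembles. By Remark \ref{rem:support}, some difference is unavoidable. We do not know whether a strictly proper distance-based rule on all metric spaces can be jointly continuous.

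The lower bound in Theorem \ref{thm:dichotomy} is a worst case over forecasts, and its constants depend on the rule. It concerns stable rules, whose entropies are functions of the distances $\rho_n$. It does not apply to rules that are defined through the individual components or through a different metric.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2017)]{Arora2017}
S.~Arora, R.~Ge, Y.~Liang, T.~Ma and Y.~Zhang. Generalization and equilibrium in generative adversarial nets (GANs). In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Bretagnolle et~al.(1966)]{BDK1966}
J.~Bretagnolle, D.~Dacunha-Castelle and J.-L. Krivine. Lois stables et espaces $L^p$. \emph{Annales de l'Institut Henri Poincar\'e B}, 2:231--259, 1966.

\bibitem[Csisz\'ar et~al.(1990)]{CKLMS1990}
I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton and G.~Simonyi. Entropy splitting for antiblocking corners and perfect graphs. \emph{Combinatorica}, 10:27--40, 1990.

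\bibitem[Dubey et~al.(2024)]{Dubey2024}
P.~Dubey, Y.~Chen and H.-G. M\"uller. Metric statistics: exploration and inference for random objects with distance profiles. \emph{Annals of Statistics}, 52:757--792, 2024.

\bibitem[Feragen et~al.(2015)]{Feragen2015}
A.~Feragen, F.~Lauze and S.~Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. In \emph{IEEE Conference on Computer Vision and Pattern Recognition}, 2015.

\bibitem[Ferro(2014)]{Ferro2014}
C.~A.~T. Ferro. Fair scores for ensemble forecasts. \emph{Quarterly Journal of the Royal Meteorological Society}, 140:1917--1923, 2014.

\bibitem[Feydy et~al.(2019)]{Feydy2019}
J.~Feydy, T.~S\'ejourn\'e, F.-X. Vialard, S.~Amari, A.~Trouv\'e and G.~Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. In \emph{International Conference on Artificial Intelligence and Statistics}, 2019.

\bibitem[Gneiting and Raftery(2007)]{GR2007}
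T.~Gneiting and A.~E. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 102:359--378, 2007.

\bibitem[Gr\"unwald and Dawid(2004)]{GD2004}
P.~D. Gr\"unwald and A.~P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Annals of Statistics}, 32:1367--1433, 2004.

\bibitem[Hilfiker et~al.(2026)]{Hilfiker2026}
L.~Hilfiker, N.~Cincera Brack and M.~Sterchi. Strictly proper scoring rules for node selection tasks on graphs. arXiv:2611.03274, 2026.

\bibitem[Koldobsky(1992)]{Koldobsky1992}
A.~Koldobsky. Schoenberg's problem on positive definite functions. \emph{St.\ Petersburg Mathematical Journal}, 3:563--570, 1992.

\bibitem[Lov\'asz(1979)]{Lovasz1979}
L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory}, 25:1--7, 1979.

\bibitem[Lyons(2013)]{Lyons2013}
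R.~Lyons. Distance covariance in metric spaces. \emph{Annals of Probability}, 41:3284--3305, 2013.

\bibitem[Marton(1993)]{Marton1993}
K.~Marton. On the Shannon capacity of probabilistic graphs. \emph{Journal of Combinatorial Theory, Series B}, 57:183--195, 1993.

\bibitem[Matheson and Winkler(1976)]{MW1976}
J.~E. Matheson and R.~L. Winkler. Scoring rules for continuous probability distributions. \emph{Management Science}, 22:1087--1096, 1976.

\bibitem[McShane(1934)]{McShane1934}
E.~J. McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem[Mensch et~al.(2019)]{Mensch2019}
A.~Mensch, M.~Blondel and G.~Peyr\'e. Geometric losses for distributional learning. In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Pan et~al.(2018)]{Pan2018}
W.~Pan, Y.~Tian, X.~Wang and H.~Zhang. Ball divergence: nonparametric two sample test. \emph{Annals of Statistics}, 46:1109--1137, 2018.

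\bibitem[Schoenberg(1938)]{Schoenberg1938}
I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Transactions of the American Mathematical Society}, 44:522--536, 1938.

\bibitem[Schrijver(1979)]{Schrijver1979}
A.~Schrijver. A comparison of the Delsarte and Lov\'asz bounds. \emph{IEEE Transactions on Information Theory}, 25:425--429, 1979.

\bibitem[Villani(2009)]{Villani2009}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Waghmare and Ziegel(2025)]{WZ2025}
K.~Waghmare and J.~Ziegel. Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781, 2025.

\bibitem[Ziegel et~al.(2024)]{ZGD2024}
J.~Ziegel, D.~Ginsbourger and L.~D\"umbgen. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. \emph{Bernoulli}, 30:1441--1457, 2024.

\end{thebibliography}

\appendix

\section*{Appendix}

\section{Proofs for Section \ref{sec:distance}}

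We use the following compactness fact twice. If $u_1,u_2,\dots$ are nonnegative, $L$-Lipschitz and satisfy $\int u_l\D\bbP\le C$, then
\[
u_l(y)\le C+L\int\rho(x,y)\D\bbP(x),
\]
and the right-hand side is $\bbP$-integrable. By separability, a subsequence converges pointwise, and dominated convergence applies to it.

\begin{proof}[Proof of Lemma \ref{lem:score}]
Fix $\bbP$ and put $\cZ=\supp\bbP$. Let $\mathcal G$ be the set of $L$-Lipschitz functions $u$ on $\cZ$ such that $\int u\D\bbP=H(\bbP)$ and $\int u\D\bbQ\ge H(\bbQ)$ for all finitely supported $\bbQ$ on $\cZ$.

We first show that $\mathcal G$ is not empty. The distance $W$ comes from a norm on the linear span of $\sP_1(\cZ)-\bbP$. The concave function $\bbQ-\bbP\mapsto H(\bbQ)-H(\bbP)$ is at most $L$ times this norm. By the sandwich form of the Hahn--Banach theorem, there is a linear functional $\ell$ of norm at most $L$ with $H(\bbQ)\le H(\bbP)+\ell(\bbQ-\bbP)$. The function $u(y)=H(\bbP)+\ell(\delta_y-\bbP)$ is $L$-Lipschitz. It satisfies $\int u\D\bbQ=H(\bbP)+\ell(\bbQ-\bbP)$ for finitely supported $\bbQ$, and by density for all $\bbQ\in\sP_1(\cZ)$. Hence $u\in\mathcal G$.

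The set $\mathcal G$ is convex, and its members are nonnegative because $H(\delta_y)=0$. By the compactness fact, $\int\sqrt u\D\bbP$ has a maximizer $u$ in $\mathcal G$. By strict concavity it is unique $\bbP$-almost everywhere, and by continuity it is unique on $\cZ$. Define
\[
S(\bbP,y)=\inf_{x\in\cZ}\{u(x)+L\rho(x,y)\}.
\]
This function is nonnegative and $L$-Lipschitz, and it equals $u$ on $\cZ$. So $S(\bbP,\bbP)=H(\bbP)$. A distance-preserving map $f$ sends the complete set $\cZ$ onto $\supp f_\#\bbP$, so the construction is distance-based. It commutes with scaling if $H$ does.

Finally, let $\bbQ=\sum_iq_i\delta_{y_i}$ and $\eta>0$. Choose $x_i\in\cZ$ attaining the infimum for $y_i$ up to $\eta$, and put $\bbQ'=\sum_iq_i\delta_{x_i}$. Then
\[
S(\bbP,\bbQ)+\eta\ge\int u\D\bbQ'+LW(\bbQ,\bbQ')\ge H(\bbQ')+LW(\bbQ,\bbQ')\ge H(\bbQ).
\]
Letting $\eta\to0$ and using density gives Equation \ref{eq:propriety} for all $\bbQ\in\sP_1(\cY)$.
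\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:constraint}]
1. Only the claim that $\bar u$ satisfies $\cC$ needs an argument. Fix $y_1,\dots,y_N\in\cY$. For any $x_1,\dots,x_N\in\cZ$, the triangle inequality lets us apply (C3) with $a_i=\rho(x_i,y_i)$. Thus the values $u(x_i)+\rho(x_i,y_i)$ satisfy $\cC$ on the list $(y_i)$. Let these values tend to $\bar u(y_i)$ and use (C1).

2. By (C1), (C2) and Part 1 with $\cZ=\{x\}$, the function $\rho(x,\cdot)$ satisfies $\cC$. This gives the upper bound. The compactness fact and (C1) give a minimizer. As an infimum of linear functionals that are $1$-Lipschitz for $W$, the function $H_\cC$ is concave and $1$-Lipschitz. By Part 1, the infimum does not change when $\cY$ is replaced by $\supp\bbP$. So $H_\cC$ is distance-based.

3. Every function satisfying $\cC$ gives a pair $(R,u)\in\cC$. Conversely, given such a pair, keep for each distinct point a copy with the smallest $u_i$, and extend by Part 1. This proves the formula. The last claim is (C3) with $a_i=\eta/2$.
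\end{proof}

\section{Proofs for Section \ref{sec:families}}

\begin{proof}[Proof of Theorem \ref{thm:sdp}]
With $K_{ij}=k_{ij}/(b_ib_j)$, Equation \ref{eq:sdp} becomes
\begin{equation}\label{eq:K}
\one\one^\top\preceq K,\qquad0\le K_{ij}\le\exp\big((u_i+u_j-R_{ij})/\eps\big).
\end{equation}
Property (C1) holds because bounded sequences of matrices have convergent subsequences. For (C2) we reindex $K$, and for (C3) we keep it. So $\cC_\eps$ is a constraint.

The set of pairs $(b,k)$ in Equation \ref{eq:sdp} is convex. Hence, if $u$ and $u'$ are $1$-Lipschitz and satisfy $\cC_\eps$, the same is true of
\[
-\eps\log\frac{e^{-u/\eps}+e^{-u'/\eps}}2=\frac{u+u'}2-\eps\log\cosh\frac{u-u'}{2\eps}.
\]
If $u$ is a minimizer for $\bbP$, it follows that
\begin{equation}\label{eq:cosh}
\eps\int\log\cosh\frac{u-u'}{2\eps}\D\bbP\le\frac12\Big(\int u'\D\bbP-H_\eps(\bbP)\Big).
\end{equation}
In particular, two minimizers agree on $\supp\bbP$.

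\medskip\noindent\emph{Part 1.} By Lemma \ref{lem:constraint}, the function $S_\eps(\bbP,\cdot)$ is $1$-Lipschitz, satisfies $\cC_\eps$, and equals $u_\bbP$ on $\supp\bbP$. So $S_\eps(\bbP,\bbQ)\ge H_\eps(\bbQ)=S_\eps(\bbQ,\bbQ)$. The restriction of $u_\bbP$ is the unique minimizer on the space $\supp\bbP$, so the rule is distance-based. For $\bbP=\delta_x$ we have $u_\bbP(x)=0$.

\medskip\noindent\emph{Part 2.} Take $u'=S_\eps(\bbQ,\cdot)$ in Equation \ref{eq:cosh}. Since $\int u'\D\bbP\le H_\eps(\bbQ)+w\le H_\eps(\bbP)+2w$, Jensen's inequality gives
\[
\log\cosh\Big(\frac1{2\eps}\int|u-u'|\D\bbP\Big)\le\frac w\eps.
\]
Now use $\operatorname{arcosh}(e^t)=t+\log\big(1+\sqrt{1-e^{-2t}}\big)\le t+\sqrt{2t}$.

\medskip\noindent\emph{Part 3.} Suppose that $\bbP$ has $N$ atoms. The choice $k=\mathrm{Id}$, $b_i=N^{-1/2}$ shows that $H_\eps(\bbP)\le\frac\eps2\log N$. Also, $H_\eps(\bbP)/\eps$ is the value of $H_1$ for the distance matrix $R/\eps$, which is continuous in $\eps$ by Part 3 of Lemma \ref{lem:constraint}. The general case follows by approximation, because $|H_\eps(\bbP)-H_\eps(\bbP')|\le W(\bbP,\bbP')$ for all $\eps$.

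\medskip\noindent\emph{Part 4.} Both sides of Equation \ref{eq:key} are continuous for $W$. We may therefore assume that $\bbM=\sum_i\mu_i\delta_{x_i}$ is a finite sum with distinct atoms and $\mu_i>0$. Then $\bbP$ and $\bbQ$ have weight vectors $\mu+\nu$ and $\mu-\nu$, where $|\nu_i|\le\mu_i$ and $\sum_i\nu_i=0$. Let $u$, $b$, $k$ and $K$ belong to a minimizer for $\bbM$.

For a vector $\lambda$ with positive entries, define
\begin{equation}\label{eq:competitor}
b^\lambda_i=b_i\,\frac{(K\lambda)_i}{\sqrt{\lambda^\top K\lambda}}>0.
\end{equation}
This is $k\alpha/\sqrt{\alpha^\top k\alpha}$ with $\alpha_i=\lambda_i/b_i$. By the Cauchy--Schwarz inequality for $k$, the pair $(b^\lambda,k)$ satisfies Equation \ref{eq:sdp}. By Part 3 of Lemma \ref{lem:constraint}, we may use it as a competitor for any forecast on these atoms.

\emph{Step 1: a Markov kernel.} The function $b'\mapsto\sum_i\mu_i\log b_i'$ has nonpositive derivative at $b$ in the direction $b^\mu-b$. This says that $\sum_i\mu_ib_i^\mu/b_i\le1$, that is, $\mu^\top K\mu\le1$. The positive semidefinite matrix $K-\one\one^\top$ therefore annihilates $\mu$, so $K\mu=\one$. Since $K$ has nonnegative entries, $T_{ij}=K_{ij}\mu_j$ is a Markov matrix. It is self-adjoint and positive semidefinite on $L^2(\mu)$, so its eigenvalues lie in $[0,1]$.

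\emph{Step 2: the kernel moves points little.} The distribution $\pi_{ij}=\mu_iK_{ij}\mu_j$ has both marginals equal to $\mu$. Its relative entropy with respect to $\mu\otimes\mu$ is $\sum_{i,j}\pi_{ij}\log K_{ij}\ge0$. By Equation \ref{eq:K},
\begin{equation}\label{eq:move}
\sum_{i,j}\pi_{ij}\rho(x_i,x_j)\le2\sum_i\mu_iu_i=2H_\eps(\bbM).
\end{equation}

\emph{Step 3: a lower bound for $J_{H_\eps}$.} Put $v=K\nu$ and $\tau=\nu^\top K\nu=\sum_i\nu_iv_i$. With $g_i=\nu_i/\mu_i$ we have $v=Tg$. Hence $|v_i|\le1$ and
\[
\sum_i\mu_iv_i^2=\langle g,T^2g\rangle_\mu\le\langle g,Tg\rangle_\mu=\tau.
\]
For $\lambda=\mu\pm\nu/3$, Equation \ref{eq:competitor} gives $b_i^\lambda=b_i(1\pm v_i/3)/\sqrt{1+\tau/9}$. Use the plus sign for $\bbP$ and the minus sign for $\bbQ$. Since $z-z^2\le\log(1+z)\le z$ for $z\ge-\frac12$,
\begin{align*}
\frac{J_{H_\eps}(\bbP,\bbQ)}\eps
&\ge\sum_i(\mu_i+\nu_i)\log\Big(1+\frac{v_i}3\Big)+\sum_i(\mu_i-\nu_i)\log\Big(1-\frac{v_i}3\Big)-\log\Big(1+\frac\tau9\Big)\\
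&\ge\frac{2\tau}3-\frac{2\tau}9-\frac\tau9=\frac\tau3.
\end{align*}

\emph{Step 4: conclusion.} Write $f_i=f(x_i)$. By the symmetry of $K$,
\[
\frac12\int f\D(\bbP-\bbQ)=\sum_i\nu_i\big(f_i-(Tf)_i\big)+\sum_i\mu_if_iv_i.
\]
In absolute value, the first sum is at most $2H_\eps(\bbM)$, by $|\nu_i|\le\mu_i$ and Equation \ref{eq:move}. The second is at most $\|f\|_\infty\sqrt\tau$. Step 3 now gives Equation \ref{eq:key}.

\medskip
For the final claim, suppose that $J_{H^\sigma}(\bbP,\bbQ)=0$. Then $J_{H_\eps}(\bbP,\bbQ)=0$ for every $\eps=2^{-j}\sigma$, as all these terms are nonnegative. Let $j\to\infty$ in Equation \ref{eq:key} and use Part 3. All bounded Lipschitz functions then have the same integral under $\bbP$ and $\bbQ$, so $\bbP=\bbQ$. Strict propriety follows from Equation \ref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call $\bbP$ \emph{Hilbertian} if its support embeds isometrically into a Hilbert space.

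\emph{Step 1: the entropy.} A pair satisfying the constraint for $I_0$ also satisfies the constraint for $E$, and it satisfies Equation \ref{eq:K} with $K=\one\one^\top$. Together with the density of finitely supported measures, this gives
\begin{equation}\label{eq:order}
\frac12\iint\rho\D\bbP\D\bbP\le E(\bbP)\le I_0(\bbP),\qquad H^s(\bbP)\le I_0(\bbP).
\end{equation}
Adding a constant to $u$ shows that $s\mapsto I_s(\bbP)$ is $\frac12$-Lipschitz. The choice $u=(\rho(x_0,\cdot)-s/2)_+$ shows that $I_s(\bbP)\to0$ as $s\to\infty$. By Theorem \ref{thm:sdp} and dominated convergence, $s\mapsto H^s(\bbP)$ is continuous on $[0,\infty)$. So the minimum defining $G_j$ in Equation \ref{eq:Hstar} is attained.

Each $G_j$ is distance-based, concave and $\frac32$-Lipschitz for $W$, and $0\le G_j\le I_0$. Multiplying both $\rho$ and $s$ by $c$ multiplies $s/j$, $I_s$ and $H^s$ by $c$, so $G_j$ is homogeneous. The functions $I_0$, $E$ and $F$ are homogeneous as well. Consequently, $H_*$ is distance-based, concave, homogeneous and $2$-Lipschitz, and $0\le H_*\le I_0$.

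Let $S_*$ be the rule given by Lemma \ref{lem:score}, redefined at point masses by $S_*(\delta_x,y)=\rho(x,y)$. It is still proper with entropy $H_*$, because $H_*(\bbQ)\le I_0(\bbQ)\le\int\rho(x,\cdot)\D\bbQ$. This proves Properties 2 and 3.

\emph{Step 2: Hilbertian forecasts.} The infimum defining $F$ is attained, so $F(\bbP)=0$ exactly when every finite subset of $\supp\bbP$ embeds isometrically into a Euclidean space. By \citet{Schoenberg1938}, this means that $\bbP$ is Hilbertian. In that case the energy score is proper on $\supp\bbP$, so $\ES(\bbP,\cdot)$ satisfies the constraint for $E$ there. With Equation \ref{eq:order}, we obtain
\begin{equation}\label{eq:hilbertian}
H_*(\bbP)=E(\bbP)=\frac12\iint\rho\D\bbP\D\bbP\qquad\text{for Hilbertian }\bbP.
\end{equation}
Let $g$ be bounded and measurable with $\int g\D\bbP=0$. For small $|t|$, the measure $\bbP_t=(1+tg)\bbP$ is Hilbertian, and $S_*(\bbP,\bbP_t)-H_*(\bbP_t)$ is minimal at $t=0$. Differentiating gives $\int\big(S_*(\bbP,\cdot)-\ES(\bbP,\cdot)\big)g\D\bbP=0$. The two scores also have the same mean under $\bbP$. So they agree almost everywhere, and by continuity on $\supp\bbP$. This is Property 4.

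\emph{Step 3: $E(\bbM)<I_0(\bbM)$ unless $\bbM$ is a point mass.} Let $v$ be a minimizer for $I_0(\bbM)$. This value is positive by Equation \ref{eq:order}, so there is $x_0\in\supp\bbM$ with $v(x_0)=4r>0$. The function $v(x)+v(x')-\rho(x,x')$ is nonnegative everywhere. It is at least $4r$ when $x$ and $x'$ are within distance $r$ of $x_0$. Put $\phi=(1-\rho(x_0,\cdot)/r)_+$ and $c=\int\phi\D\bbM>0$. For every finitely supported $\bbQ'$,
\[
\int v\D\bbQ'-\frac12\iint\rho\D\bbQ'\D\bbQ'\ge2r\Big(\int\phi\D\bbQ'\Big)^2\ge2r\int(2c\phi-c^2)\D\bbQ'.
\]
Thus $v-2r(2c\phi-c^2)$ satisfies the constraint for $E$; it is nonnegative because $\bbQ'$ may be a point mass. By Part 1 of Lemma \ref{lem:constraint}, $E(\bbM)\le I_0(\bbM)-2rc^2$.

\emph{Step 4: strict propriety.} Let $\bbP\ne\bbQ$, so that $\bbM$ is not a point mass. By Equation \ref{eq:gap}, it suffices to show that $J_{H_*}(\bbP,\bbQ)>0$. If $\bbM$ is Hilbertian, this follows from Equation \ref{eq:hilbertian} and the theorem of \citet{Lyons2013} quoted in Example \ref{ex:energy}.

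Otherwise $F(\bbM)>0$. Choose $s_0$ with $I_{s_0}(\bbM)<I_0(\bbM)/4$. By Step 3 and $G_j\le I_0$, we can fix $j$ so large that
\begin{equation}\label{eq:largej}
\frac{s_0}j<\frac{I_0(\bbM)}4,\qquad\frac{G_j(\bbM)}{2j}<\min\{F(\bbM),\,I_0(\bbM)-E(\bbM)\}.
\end{equation}
By Equation \ref{eq:order}, the objective defining $G_j(\bbM)$ is less than $I_0(\bbM)$ at $s_0$. It equals $I_0(\bbM)$ at $0$, so it is minimized at some $s>0$. Using this $s$ as a competitor for $\bbP$ and $\bbQ$, and then Theorem \ref{thm:sdp}, we find
\[
J_{G_j}(\bbP,\bbQ)\ge J_{I_s}(\bbP,\bbQ)+\tfrac12J_{H^s}(\bbP,\bbQ)>0.
\]
By Equation \ref{eq:largej}, the $j$th minimum in $H_*$ equals $E+G_j/(2j)$ at $\bbM$. It is at most this function at $\bbP$ and $\bbQ$. Since $E$ and all other summands are concave,
\[
J_{H_*}(\bbP,\bbQ)\ge\frac{2^{-j}}{2j}\,J_{G_j}(\bbP,\bbQ)>0.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:sampling}}

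\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
After rescaling, $\cX$ has diameter at most $1$. Write $h=\rho^p$ and $h_n=\rho_n^p$.

\medskip\noindent\emph{Part 1.} As an average of conditionally negative definite kernels, $h_n$ is conditionally negative definite. By \citet{Schoenberg1938}, $\sqrt{h_n(x,y)}=\|\psi(x)-\psi(y)\|$ for a continuous injection $\psi$ into a separable Hilbert space. The kernel score is the energy score of the images under $\psi$, so it is strictly proper by Example \ref{ex:energy}. It is stable because $t\mapsto t^{p/2}$ is uniformly continuous on $[0,1]$. Its two terms are estimated by a sample mean and a U-statistic with summands in $[0,1]$. Both are unbiased and have variance $O(1/m)$, uniformly in $n$.

\medskip\noindent\emph{Part 2.} By stability, all point masses have the same entropy. Subtracting a constant, we may assume that it is $0$. Let $|S|\le C_0$. Stability also gives a nondecreasing function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that the entropy changes by at most $\omega(\eta)$ when the $p$th powers of all distances change by at most $\eta$.

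\emph{Step 1: constants.} Since $h$ is not conditionally negative definite, there are finitely supported probability measures $\mu_0,\mu_1$ on $\cX$ with $\iint h\D(\mu_0-\mu_1)\D(\mu_0-\mu_1)>0$. By continuity we may take their weights to be rational. Put $\mu=(\mu_0+\mu_1)/2$ and
\[
A=\iint h\D\mu\D\mu,\qquad B=\frac12\iint h\D\mu_0\D\mu_0+\frac12\iint h\D\mu_1\D\mu_1.
\]
Then $B-A=\frac14\iint h\D(\mu_0-\mu_1)\D(\mu_0-\mu_1)>0$ and $A\ge B/2>0$. So $\kappa=B/A>1$.

Listing the atoms of $\mu\otimes\mu$ with multiplicities proportional to their weights gives two points $x,x'$ in some $\cX^{n_0}$ with $h_{n_0}(x,x')=A$. By strict propriety, $a=H(\frac12\delta_x+\frac12\delta_{x'})>0$. Choose an integer $q\ge1$, and then $\eta>0$, such that
\[
\omega(\kappa^{-q})\le a/8,\qquad(q+1)\,\omega(4\eta)\le a/8.
\]
Set $\delta=a/(16q)$. None of these constants depends on $n$. Let $n\ge1/\eta$ and $L=\lceil e^{n\eta^2/2}\rceil$. Suppose that $\hat S$ satisfies Equation \ref{eq:error} with $m$ draws. After truncation, $|\hat S|\le C_0$. For every finitely supported $\bbP$, the mean of $\hat S$ is within $\delta$ of $H(\bbP)$.

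\emph{Step 2: random forecasts.} Let $t\in[0,1]$. In the following constructions only the first $\lfloor tn\rfloor$ components are random, and the others equal a fixed point of $\cX$.
\begin{itemize}
\item Let $\Pi_t$ be the law of a point whose random components are independent with law $\mu$. Let $U_t$ be the empirical measure of $L$ independent points from $\Pi_t$.
\item Draw independent fair bits $\xi_l$. Given the bits, draw $L$ independent points whose $l$th components have law $\mu_{\xi_l}$, independently over $l$. Call their empirical measure a \emph{cluster} $Z_t$. Each point of a cluster has marginal law $\Pi_t$.
\item Let $V_t$ be the average of $L$ independent copies of $Z_t$.
\end{itemize}
Write $\varphi(t)=\bbE H(U_t)$.

For two points of $U_t$ with different indices, $h_n$ is an average of $n$ independent variables in $[0,1]$, and its mean is within $1/n$ of $tA$. For two points of a cluster the same holds with $tB$ in place of $tA$, because the bits are independent. By Hoeffding's inequality, a deviation of more than $2\eta$ from $tA$ or $tB$, respectively, has probability at most $2e^{-2n\eta^2}$. Since $L^2e^{-2n\eta^2}\to0$, with probability $1-o(1)$ no such deviation occurs for any pair of points in $U_t$ or in $Z_t$.

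\emph{Step 3: one change of scale.} Let $t\le1/\kappa$. As $tB=\kappa tA$, the matrices of $h_n$ for $Z_t$ and $U_{\kappa t}$ differ by at most $4\eta$ with probability $1-o(1)$. Concavity, stability and boundedness give
\begin{equation}\label{eq:concave}
\bbE H(V_t)\ge\bbE H(Z_t)\ge\varphi(\kappa t)-\omega(4\eta)-o(1).
\end{equation}
A draw from $U_t$ selects one of $L$ indices uniformly. A draw from $V_t$ first selects one of $L$ clusters uniformly. In both cases, $m+1$ draws make distinct selections with probability at least $1-(m+1)^2/(2L)$. Given this event, and averaged over the random forecast, the draws are independent with law $\Pi_t$ in both cases. The overall means of $\hat S$ therefore differ by at most $C_0(m+1)^2/L$. It follows that
\[
\varphi(t)\ge\bbE H(V_t)-2\delta-C_0(m+1)^2/L.
\]
Together with Equation \ref{eq:concave},
\begin{equation}\label{eq:step}
\varphi(t)\ge\varphi(\kappa t)-\omega(4\eta)-2\delta-C_0(m+1)^2/L-o(1).
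\end{equation}

\emph{Step 4: iteration.} The measure $U_1$ is the average of the uniform measures on its pairs of distinct indices. By concavity and Step 2, $\varphi(1)\ge a-\omega(2\eta)-o(1)$. On the other hand, $h_n\le t$ on the support of $U_t$. Comparing with a point mass gives $\varphi(\kappa^{-q})\le\omega(\kappa^{-q})\le a/8$. Apply Equation \ref{eq:step} with $t=\kappa^{-1},\dots,\kappa^{-q}$. By the choice of $\eta$ and $\delta$,
\[
\frac a8\ge a-\frac a8-\frac a8-\frac{qC_0(m+1)^2}L-o(1),
\]
where the term $o(1)$ does not depend on $m$ or $\hat S$. For large $n$ this forces $(m+1)^2\ge aL/(2qC_0)$. The claim follows with any $c\in(0,\eta^2/4)$.

\medskip\noindent\emph{Part 3.} Let $\hat S=S^\sigma(\hat\bbP_m,Y)$, where $\hat\bbP_m$ is the empirical measure of the draws, and put $w=\bbE W(\bbP,\hat\bbP_m)$. By Part 2 of Theorem \ref{thm:sdp} and Jensen's inequality, the error in Equation \ref{eq:error} is at most $2w+2\sqrt{\sigma w}$. If $\cX$ has an $r$-net with $N$ points, then $\cX^n$ has one with $N^n$ points. Rounding both measures to this net and bounding their expected total variation distance gives
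\[
w\le2r+\tfrac12\sqrt{N^n/m}.
\]
Take $m=\lceil N^n/r^2\rceil$, with $r$ small in terms of $\delta$ and $\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fair}]
All distance matrices that occur lie in one compact set, on which $g$ is bounded and uniformly continuous. So $S$ is stable. Averaging $g$ over $r$ independent groups of $m$ draws estimates $S(\bbP,y)$ with error $O(r^{-1/2})$, uniformly in $\bbP$, $y$ and $n$. Hence $\sup_nm_n(\delta)<\infty$ for every $\delta>0$, and Part 2 of Theorem \ref{thm:dichotomy} shows that $\rho^p$ is conditionally negative definite. For the last statement, take $\cX=[0,1]$ and $p=3$.
\end{proof}

\end{document}
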